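# On the sequential multidimensional search with unknown Lipschitz constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on the $n$-dimensional cube can be evaluated exactly and has unknown Lipschitz constants $L_1,\dots,L_n$, one for each variable. We construct a sequential quasi-random search that locates a given level of the function, for example its known maximum, within a given tolerance $\varepsilon$. For every such function, its number of evaluations is within a factor depending only on $n$ of the size of the smallest net that certifies the answer for the constants $3L_j$. For a randomized version the loss, in the number of evaluations and in accuracy, is bounded by absolute constants, apart from an additive term proportional to $\log n$. If the maximum is unknown, the optimal loss is of order $\log(1/\varepsilon)$ for each fixed $n\ge2$ and functions of oscillation at most 1.

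*Keywords:* Global optimization; Sequential search; Leading variables; Instance optimality; Quasi-random sequences

## 1. Introduction

The best net for a crude search depends on how strongly each variable affects the function. Sobol' [12] showed that this information is dispensable: one quasi-random net is optimal, up to a factor depending on the dimension, for all Lipschitz constants $L_1,\dots,L_n$ at once. Sobol' and Bakin [13] proved the same for weighted maximum norms and compared the error distributions of lattices, random nets and quasi-random nets. They argued for such "uniformly good" algorithms because the leading variables of a black box are hard to identify.

A crude search makes no use of the values already computed. This costs nothing for the worst function of a class [14], but it can cost much for an individual function. The sequential covering methods of Evtushenko [4] and Piyavskii [11] place few points where the function is low. Methods of this type are optimal up to a constant factor for each function separately, provided the assumed Lipschitz constant has some margin; see [5] for $n=1$ and [1, 16] for all $n$. They must, however, be given the constants.

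The methods of [2, 6, 8, 9] do not need the size of the Lipschitz constant. They do fix a norm or a partition, and so they fix the ratios of the $L_j$. (A partition is learned from the data in [15].) Wrong ratios change the order of the cost. For the trial functions of [13] with $m<n$ leading variables, the isotropic bound of [1] is of order $\varepsilon^{m-n}$, although $O(\log(1/\varepsilon))$ points suffice. Trying all dyadic values of the constants between $\varepsilon$ and 1 loses a factor of order $\log^n(1/\varepsilon)$.

Here we show that one search can be both uniformly good and optimal for each function. Let $u>0$ be a Lipschitz black box that prescribes the required distance to the nearest searching point. The main example is $u=|f-y|+\varepsilon$, where $y$ is a given level. Let $T(\theta)$ be the size of the smallest net that comes within $\theta u(x)$ of every $x$, in the distance defined by the $L_j$. That net may be chosen with complete knowledge of $u$ and the $L_j$. Our search sees only values of $u$, and it produces a net of the same accuracy after $N(\theta)$ evaluations. We prove the following for all $0<\theta\le\frac12$.

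- With an $LP_\tau$-sequence, $N(\theta)\le C(n,\tau)\,T(\theta)$ (Theorem 6). The crude search is the case of constant $u$.
- With a randomized sequence, $\mathrm E N(\theta)\le14\,T(\theta/A)+2\Gamma\lceil\log_2n\rceil$ (Theorem 7). Here $A$ is an absolute constant, and $\Gamma$ is a sum of logarithms, one for each leading variable, that never exceeds $5T(\theta/A)$.

Thus, in maximization, knowledge of the maximal value replaces knowledge of all $n$ constants (Corollary 8). Without that value, one factor $\log(1/\varepsilon)$ is necessary and sufficient for each fixed $n\ge2$ and functions of oscillation at most 1 (Theorem 9). To our knowledge, no earlier sequential method attains a constant factor when the ratios of the constants are unknown.

Several ingredients are borrowed. Steering a search by a target value goes back to Kushner [7]. Hashing the variables and finding a relevant one by bisection are used in [3]. The integration in Lemma 2 is of the kind used in [5, 16]. Throughout, only function evaluations are counted. The auxiliary computations may be long, and the numerical constants have not been optimized.

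## 2. Classes of functions and nets

Let $I=[0,1]$. For a vector $L$ with components $L_j\ge0$ put $\|z\|_L=\sum_jL_j|z_j|$. The class $\mathrm{Lip}(L)$ consists of the functions on $I^n$ that satisfy

$$|f(x)-f(x')|\le\|x-x'\|_L .$$

Distances and diameters refer to $\|\cdot\|_L$. The volume of a set $R$ is written $|R|$.

In Sections 2–7 we fix a positive function $u\in\mathrm{Lip}(L)$ and put $u_*=\min u$. For a finite set $P\subset I^n$ let $\rho(x,P)=\min_{p\in P}\|x-p\|_L$. We call $P$ a *$\theta$-net* if

$$\rho(x,P)\le\theta u(x)\quad\text{for all }x\in I^n .$$

The least size of a $\theta$-net is $T(\theta)$. It is nonincreasing in $\theta$. We always assume $0<\theta\le\frac12$.

A point $p$ of a $\theta$-net *serves* $x$ if $\|x-p\|_L\le\theta u(x)$. In that case

$$\frac{u(p)}{1+\theta}\le u(x)\le\frac{u(p)}{1-\theta}. \tag{1}$$

So the points served by $p$ satisfy $u(x)\ge\frac23u(p)$ and lie in a box with sides $\min\{1,4\theta u(p)/L_j\}$. Dividing each side into $6nk$ equal parts gives, for every positive integer $k$,

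$$T(\theta/k)\le(6nk)^n\,T(\theta). \tag{2}$$

## 3. Optimal nets

Order the constants by size, breaking ties in a fixed way, and let $K_s$ be the set of indices of the $s$ largest. An *$s$-box* is a product of nondegenerate subintervals of $I$ whose factors with $j\notin K_s$ equal $I$. Put

$$s(\delta)=\min\Big\{s\ge0:\sum_{j\notin K_s}L_j\le\frac\delta2\Big\},\qquad 
\Lambda_s=s^s\sum_{j_1<\dots<j_s}L_{j_1}\cdots L_{j_s}.$$

The number $s(\delta)$ counts the leading variables at accuracy $\delta$. It can only grow as $\delta$ decreases.

The estimates in [12, 13] use the largest product of $s$ constants. Using the sum of all such products removes the dependence on $n$.

**Lemma 1.** *Let $x\in I^n$ and $\delta>0$.*

(a) *For $1\le s\le n$, the ball $V=\{z\in I^n:\|z-x\|_L\le\delta\}$ satisfies $\Lambda_s|V|\le(4e\delta)^s$.*

(b) *If $s=s(\delta)\ge1$, then $x$ lies in an $s$-box $R$ of diameter at most $\delta$ with $\Lambda_s|R|\ge(\delta/4)^s$.*

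**Proof.** (a) For $a>0$,

$$\int_0^1e^{-a|z-x_j|}\,dz\le\frac2a\,(1-e^{-a/2})\le\frac1{1+a/4}.$$

The second inequality is equivalent to $\tanh(a/4)\le a/4$. Hence, for every $\lambda>0$,

$$|V|\prod_j(1+\lambda L_j/4)\le e^{\lambda\delta}.$$

The product is at least $(\lambda/4s)^s\Lambda_s$. Take $\lambda=s/\delta$.

(b) Number the variables so that $L_1\ge\dots\ge L_n$, and put $\gamma=\delta/(4s)$. Choose an $s$-box containing $x$ with sides $\gamma/\max\{L_j,\gamma\}$ for $j\le s$. Its diameter is at most $s\gamma+\delta/2\le\delta$. It remains to prove that

$$\sum_{j_1<\dots<j_s}L_{j_1}\cdots L_{j_s}\ge\prod_{j\le s}\max\{L_j,\gamma\}. \tag{3}$$

This is clear if $L_s\ge\gamma$. Otherwise let $a<s$ be the number of constants that are at least $\gamma$. Each of $L_s,\dots,L_n$ is less than $\gamma$, and their sum exceeds $\delta/2=2s\gamma$ by the minimality of $s$. We can therefore form from them, one after another, $s$ disjoint groups with sums in $[\gamma,2\gamma)$. Multiply $L_1\cdots L_a$ by the sums of $s-a$ of these groups. The result is at least the right side of (3), and it expands into distinct terms of the left side. □

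**Lemma 2.** *For $0<\alpha\le\frac1{25}$ and $1\le s\le n$,*

$$\Lambda_s\int_{I^n}u(x)^{-s}\,dx\le(12\alpha)^s\,T(\alpha).$$

**Proof.** Let $p$ belong to a smallest $\alpha$-net. By (1), the points served by $p$ lie in a ball of radius $\alpha u(p)/(1-\alpha)$, and $u\ge u(p)/(1+\alpha)$ at these points. By Lemma 1(a), they contribute at most

$$\Big(4e\alpha\,\frac{1+\alpha}{1-\alpha}\Big)^s\le(12\alpha)^s$$

to the left side. Sum over $p$. □

Write $\log_2^+z=\log_2\max\{1,z\}$, and put

$$T_0=T(1/288),\qquad m=s(u_*/2),\qquad \Gamma=\sum_{j\in K_m}\log_2\Big(1+\frac{4mL_j}{u_*}\Big). \tag{4}$$

**Lemma 3.** *We have $\sum_{j=1}^n\log_2^+\big(L_j/(2u_*)\big)\le2T_0$ and $\Gamma\le5T_0$.*

**Proof.** Let $u(x^0)=u_*$. For every $j$ and every integer $i\ge0$ with $4^iu_*\le L_j/2$, mark the point at distance $4^iu_*$ from $x^0$ along the $j$th axis, in the direction of the farther face. There are at least $\frac12\sum_j\log_2^+(L_j/(2u_*))$ marked points.

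Two marked points with exponents $i\ge i'$ are at distance at least $\frac34\,4^iu_*$, and $u\le2\cdot4^iu_*$ at both. So no point of a $\frac1{288}$-net serves both. This proves the first assertion.

Next we show that $2^m\le T_0$. We may assume $m\ge1$. Apply Lemma 1(b) at $x^0$ with $\delta=u_*/2$. On the resulting box $u\le\frac32u_*$, so $\Lambda_m\int u^{-m}\ge12^{-m}$. Lemma 2 gives $12^{-m}\le24^{-m}T_0$, as required. Finally,

$$\Gamma\le m\log_2(1+8m)+\sum_j\log_2^+\frac{L_j}{2u_*}\le3\cdot2^m+2T_0\le5T_0.\qquad\square$$

## 4. The sequential search

The search takes its points from a sequence $x^{(1)},x^{(2)},\dots$ in $I^n$, but not in their natural order. It keeps a record of the indices used, the set $P$ of the corresponding points, and a vector $\ell$ of observed slopes. Initially $\ell=0$, and only $x^{(1)}$ is evaluated. The current *forecast* of $u$ is

$$\hat u(x)=\max\Big\{\min_{p\in P}u(p),\ \max_{q\in P}\big(u(q)-2\|x-q\|_\ell\big)\Big\}.$$

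**A step of type $s$.** Choose the unused index $t$ that minimizes

$$t\,\hat u(x^{(t)})^s, \tag{5}$$

taking the smallest index in case of a tie. The minimum exists because $\hat u\ge u_*$. Evaluate $u(x^{(t)})$. The step is a *miss* if $u(x^{(t)})>2\hat u(x^{(t)})$, and a *hit* otherwise. Then add $x^{(t)}$ to $P$, and make corrections until

$$u(q)-2\|q-p\|_\ell\le2u(p)\quad\text{for all }p,q\in P. \tag{6}$$

**A correction.** Let $p,q$ violate (6). For $0\le j\le n$ put

$$z^j=(q_1,\dots,q_j,p_{j+1},\dots,p_n),\qquad E_j=u(z^j)-u(p)-2\|z^j-p\|_\ell .$$

Then $E_0=0$ and $E_n>u(p)$. The increments are

$$\Delta_j=E_j-E_{j-1}=u(z^j)-u(z^{j-1})-2\ell_j|q_j-p_j|\le L_j .$$

Find an index $j$ with $\Delta_j>0$ by one of two rules.

- *Full scan.* Evaluate $u$ at all the $z^j$ and choose the largest increment. This takes $n-1$ evaluations.
- *Random bisection.* Draw $w$ uniformly from $(0,u(p))$, independently of the past. Start with $a=0$, $b=n$, and halve the range of indices while keeping $E_a\le w<E_b$. When $b=a+1$, choose $j=b$. This takes at most $\lceil\log_2n\rceil$ evaluations.

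Replace $\ell_j$ by $\ell_j'=(u(z^j)-u(z^{j-1}))/|q_j-p_j|$. Since $0<|q_j-p_j|\le1$,

$$2\ell_j+\Delta_j\le\ell_j'\le L_j. \tag{7}$$

In particular, $\ell_j\le L_j$ at all times. The auxiliary points $z^j$ are not added to $P$.

**The schedule.** The search runs in cycles labelled $B=2,4,8,\dots$. A cycle consists of blocks $s=1,2,\dots,\min\{n,\log_2B\}$, in this order. In block $s$, steps of type $s$ are made until $B2^{-s}$ of them have been hits.

Neither $L$ nor $\theta$ is used. We denote by $N(\theta)$ the number of evaluations, including those in corrections, made up to the moment when $P$ becomes a $\theta$-net. The proofs of Theorems 6 and 7 show that the total number of corrections is finite (almost surely, for random bisection).

## 5. The number of steps

**Lemma 4.** *The whole run contains at most $T_0$ misses.*

**Proof.** Suppose a step selects $p$, and some earlier $q\in P$ satisfies $d=\|p-q\|_L\le u(p)/6$. Then

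$$\hat u(p)\ge u(q)-2d\ge u(p)-3d\ge u(p)/2,$$

so the step is a hit.

If $p$ and $q$ are served by the same point of a $\frac1{288}$-net, then $288d\le u(p)+u(q)\le2u(p)+d$, and so $d\le u(p)/6$. Hence each point of a smallest such net serves at most one miss. □

It follows that every block ends. To count the hits we use a monotonicity: the largest remaining hole can only shrink, so the number of variables that matter for filling it can only grow.

**Theorem 5.** *Suppose that, for $1\le s\le n$, every $s$-box $R$ contains a point $x^{(t)}$ with $t\le b_s/|R|$. Put*

$$Z_s=\big\{t\ge1:\ t\,u(x^{(t)})^s\le b_s\Lambda_s(72/\theta)^s\big\},\qquad Z=\sum_{s=1}^n2^s\,\#Z_s .$$

*Then $P$ is a $\theta$-net after at most $5+T_0+4Z$ indices have been used.*

**Proof.** The sets $Z_s$ are finite because $u\ge u_*$. Consider a moment between steps at which $P$ is not a $\theta$-net, and define

$$\delta=\tfrac12\sup\{\rho(x,P):\ \rho(x,P)>\theta u(x)\}>0 .$$

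We call $s=s(\delta)$ the current *phase*. It is at least 1, since $2\delta\le\sum_jL_j$. As $P$ grows, $\delta$ does not increase, so the phase does not decrease.

We claim that, in phase $s$:

(i) $Z_s$ contains an unused index;

(ii) if the next step is of type $s$ and is a hit, then its index belongs to $Z_s$.

Choose $x$ with $\rho(x,P)>\theta u(x)$ and $\delta<\rho(x,P)\le2\delta$. Then $u(x)<2\delta/\theta$. The box $R\ni x$ given by Lemma 1(b) contains no point of $P$. Therefore it contains a point $x^{(t)}$ whose index is unused and satisfies

$$t\le b_s\Lambda_s(4/\delta)^s .$$

Since $u(x^{(t)})\le u(x)+\delta\le3\delta/\theta$, we have $t\in Z_s$. This proves (i).

Let $p\in P$ be nearest to $x$. Then $u(p)\le u(x)+2\delta$ and $\|x^{(t)}-p\|_L\le3\delta$. By (6), $\hat u(p)\le2u(p)$. Also $\hat u\in\mathrm{Lip}(2L)$, because $\ell_j\le L_j$. Consequently

$$\hat u(x^{(t)})\le2u(p)+6\delta\le\frac{4\delta}\theta+10\delta\le\frac{9\delta}\theta .$$

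So the minimum of (5) is at most $b_s\Lambda_s(36/\theta)^s$. At a hit we have $u\le2\hat u$, and (ii) follows.

Now consider the first cycle with $B\ge Z$, and suppose that $P$ is still not a $\theta$-net at its end. By (i), every phase $s$ that occurs satisfies $2^s\le Z\le B$. So the phase never exceeds the number of blocks in this cycle.

We show by induction on $s$ that the phase exceeds $s$ at the end of block $s$. At the start of that block the phase is at least $s$. If it equals $s$ at the end, then it equals $s$ throughout the block. By (ii), the $B2^{-s}\ge\#Z_s$ hits of the block then use up all of $Z_s$, contrary to (i). This completes the induction.

For the last block we obtain a contradiction, so the cycle ends with a $\theta$-net. A cycle with label $B'$ contains fewer than $B'$ hits. Hence there have been fewer than $2B\le4+4Z$ hits in all. Add the initial point and the misses counted in Lemma 4. □

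## 6. Quasi-random points

A *dyadic box* is a product of intervals of the form $[a2^{-i},(a+1)2^{-i})\subset[0,1)$. A sequence in $[0,1)^n$ is an *$LP_\tau$-sequence* if, for all $\nu\ge\tau$ and $k\ge0$, each dyadic box of volume $2^{\tau-\nu}$ contains exactly $2^\tau$ of the points with indices $k2^\nu<t\le(k+1)2^\nu$. Such sequences exist in every dimension. For every dyadic box $Q$ the definition gives two facts:

$$Q\text{ contains a point with index }t\le2^\tau/|Q|; \tag{8}$$

$$Q\text{ contains at most }t_0|Q|+2^\tau\text{ points with indices }t\le t_0 . \tag{9}$$

**Theorem 6.** *Let the search use an $LP_\tau$-sequence and the full scan. Then, for every $L$, every positive $u\in\mathrm{Lip}(L)$ and every $0<\theta\le\frac12$,*

$$N(\theta)\le C(n,\tau)\,T(\theta).$$

**Proof.** An interval of length $r$ in $I$ contains a dyadic interval of length at least $r/4$. By (8), Theorem 5 applies with $b_s=2^\tau4^s$.

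We estimate $\#Z_s$. If $\Lambda_s=0$, the set is empty. Otherwise $\Pi=\prod_{j\in K_s}L_j$ is positive, and $\Lambda_s\le s^s\binom ns\Pi$. Let $p$ belong to a smallest $\theta$-net. If $t\in Z_s$ and $p$ serves $x^{(t)}$, then (1) gives

$$t\le t_0=b_s\Lambda_s\Big(\frac{144}{\theta u(p)}\Big)^s .$$

The points of $[0,1)^n$ served by $p$ are covered by at most $2^n$ dyadic boxes $Q$ with sides at most $\min\{1,8\theta u(p)/L_j\}$. Each has volume at most $(8\theta u(p))^s/\Pi$, so

$$t_0|Q|\le b_s\,s^s\binom ns1152^s .$$

By (9), $p$ serves at most $C_1(n,\tau)$ points with indices in $Z_s$. Thus $Z\le C_2(n,\tau)\,T(\theta)$.

A full scan finds an increment $\Delta_j>u_*/n$. By (7), the correction at least doubles $\ell_j+u_*/n$. By Lemma 3, the number of corrections in the whole run is therefore at most

$$\sum_j\log_2(1+nL_j/u_*)\le n\log_2(1+2n)+2T_0 .$$

Each correction costs fewer than $n$ evaluations. Finally, $T_0\le T(\theta/144)\le(864n)^nT(\theta)$ by (2). The assertion now follows from Theorem 5. □

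**Remark.** For constant $u$ the search takes the points in their natural order, and we recover the uniform optimality of the crude search [12]. Theorem 6 also holds for the maximum-norm classes $H(L)$ of [13]. Indeed, the two distances differ by a factor at most $n$, and the proof of (2) applies to both.

## 7. Randomized points

The constant in Theorem 6 grows rapidly with $n$, even if few variables matter. We remove this dependence by building the sequence from low-dimensional ones.

We use a theorem of Niederreiter and Xing [10]: *there is an absolute constant $c_0$ such that, for every $s\ge1$, an $s$-dimensional $LP_\tau$-sequence with $\tau\le c_0s$ exists.* For each $s\le n$ fix such a sequence $y^{s,1},y^{s,2},\dots$.

For $1\le s\le n$ and $i\ge1$, let $\varphi_{s,i}:\{1,\dots,n\}\to\{1,\dots,s\}$ be a uniformly random map. Let $\zeta$ be uniform in $I^n$. All these objects are independent. To each triple $(s,i,k)$ assign the point with coordinates

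$$x_j=y^{s,k}_{\varphi_{s,i}(j)}+\zeta_j\pmod 1,\qquad 1\le j\le n. \tag{10}$$

List the triples in increasing order of the weight $2^si^2k$, breaking ties in a fixed way. This defines $x^{(1)},x^{(2)},\dots$.

**Theorem 7.** *Let the search use the sequence (10) and random bisection. There is an absolute constant $A$ such that, for every $n$, every $L$, every positive $u\in\mathrm{Lip}(L)$ and every $0<\theta\le\frac12$,*

$$\mathrm E\,N(\theta)\le14\,T(\theta/A)+2\Gamma\lceil\log_2n\rceil .$$

*Here $\Gamma$ is defined in (4), and $\Gamma\le5T(\theta/A)$.*

**Proof.** First we verify the assumption of Theorem 5. Let $G_s$ be the least $i$ for which $\varphi_{s,i}$ is one-to-one on $K_s$. This is a geometric random variable with success probability $s!/s^s\ge e^{-s}$. Hence $\mathrm E\,G_s^2\le2e^{2s}\le2\cdot8^s$.

Let $R$ be an $s$-box with sides $r_j$, $j\in K_s$. After the shift by $-\zeta_j$ modulo 1, its $j$th factor contains an interval of length at least $r_j/2$, and so a dyadic interval of length at least $r_j/8$. By (8), $R$ contains the point of a triple $(s,G_s,k)$ with $k\le2^{c_0s}8^s/|R|$.

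The number of triples of weight at most $w$ does not exceed $w\sum_{s,i}2^{-s}i^{-2}\le2w$. So Theorem 5 applies with

$$b_s=G_s^2\kappa^s,\qquad\kappa=2^{c_0+5}.$$

Next we estimate $\mathrm E Z$. Put $A=32\cdot864\,\kappa$ and $\alpha=\theta/A$. Given the maps $\varphi_{s,i}$, the numbers $b_s$ are fixed and every $x^{(t)}$ is uniform in $I^n$. Summing over $t$ and using Lemma 2, we obtain

$$\mathrm E(\#Z_s\mid\varphi)\le b_s\Big(\frac{72}\theta\Big)^s\Lambda_s\int_{I^n}u^{-s}\,dx\le b_s\Big(\frac{864}A\Big)^sT(\alpha)=G_s^2\,32^{-s}\,T(\alpha).$$

It follows that $\mathrm E Z\le2T(\alpha)\sum_s2^{-s}\le2T(\alpha)$. Since $1\le T_0\le T(\alpha)$, Theorem 5 bounds the expected number of indices used by $14T(\alpha)$. Lemma 3 gives $\Gamma\le5T(\alpha)$.

It remains to count the corrections. If $m=0$, then $\sum_jL_j\le u_*/4$, and (6) is never violated. Let $m\ge1$ and put $\gamma=u_*/(4m)$. Call a correction *productive* if it selects an index $j\in K_m$ with $\Delta_j>\gamma$. By (7), it then at least doubles $\ell_j+\gamma$. So there are at most $\Gamma$ productive corrections.

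Bisection can select $j$ only if $E_{j-1}\le w<E_j$. Given the past, this has probability at most $\max\{\Delta_j,0\}/u_*$. The conditional probability that a correction is unproductive is therefore at most

$$\frac1{u_*}\Big(m\gamma+\sum_{j\notin K_m}L_j\Big)\le\frac12 .$$

Hence the expected number of corrections in the whole run is at most $2\Gamma$. Each costs at most $\lceil\log_2n\rceil$ evaluations. □

**Remark.** Independent uniform points cannot replace (10). Already for $n=1$ and constant $u$, the largest gap between $N$ such points is of order $(\log N)/N$, so the loss is unbounded.

## 8. Search for a given level

Let $f\in\mathrm{Lip}(L)$ and $f^*=\max f$. Suppose a level $y$ and a tolerance $\varepsilon>0$ are given. We run the search on

$$u=|f-y|+\varepsilon\in\mathrm{Lip}(L). \tag{11}$$

Call a net $P$ *conclusive* if every $g\in\mathrm{Lip}(3L)$ that agrees with $f$ on $P$ satisfies

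$$g(x)\le y+\varepsilon\ \text{ where }f(x)\le y,\qquad g(x)\ge y-\varepsilon\ \text{ where }f(x)\ge y. \tag{12}$$

The values on a conclusive net determine the set $\{f\ge y\}$ up to the tolerance. The factor 3 is a margin of the kind needed in [1, 16]. Let $N^*$ be the least size of a conclusive net. No method, whatever it knows about $f$ and $L$, can collect conclusive data with fewer evaluations.

**Corollary 8.** *For every $L$, every $f\in\mathrm{Lip}(L)$, and all $y$ and $\varepsilon>0$, the search of Theorem 6 applied to (11) produces a conclusive net within $C'(n,\tau)N^*$ evaluations. If $y=f^*$, it also finds a point with $f\ge f^*-\varepsilon/4$ within the same number of evaluations.*

**Proof.** Let $P$ be conclusive. The functions

$$g_+(x)=\min_{p\in P}\big(f(p)+3\|x-p\|_L\big),\qquad g_-(x)=\max_{p\in P}\big(f(p)-3\|x-p\|_L\big)$$

belong to $\mathrm{Lip}(3L)$ and agree with $f$ on $P$. They satisfy $g_+\ge f+2\rho(\cdot,P)$ and $g_-\le f-2\rho(\cdot,P)$. By (12), $2\rho(x,P)\le u(x)$ for all $x$. Hence $N^*\ge T(\frac12)$.

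Conversely, if $P$ is a $\frac14$-net, then every admissible $g$ satisfies $|g-f|\le4\rho(\cdot,P)\le u$, which implies (12). If $y=f^*$, then $u=\varepsilon$ at a maximum point, so $P$ contains a point within distance $\varepsilon/4$ of it. Finally, Theorem 6 and (2) give

$$N(\tfrac14)\le C(n,\tau)(12n)^n\,T(\tfrac12).\qquad\square$$

The search has no stopping rule of its own, since finitely many values never give an upper bound for $L$. The corollary says that one run provides, for each valid $L$, conclusive data of nearly minimal size.

**Trial functions.** Consider the functions $f(x)=-\max_jL_j|x_j-\xi_j|$ of [13], with $y=f^*=0$ and $\varepsilon\le1$. Suppose that all $L_j\le1$ and that $r\ge1$ of them are nonzero. The set $\{2^i\varepsilon\le u<2^{i+1}\varepsilon\}$ is covered by $\lceil4r/\alpha\rceil^r$ boxes of diameter at most $\alpha2^i\varepsilon$. Therefore

$$T(\alpha)\le\lceil4r/\alpha\rceil^r\log_2(4/\varepsilon).$$

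By Theorem 7, the error $\varepsilon$ is reached after at most $C(r)\log(2n)\log(4/\varepsilon)$ evaluations on average. The search is not told $r$, the leading variables or their constants. When the nonzero constants equal 1, a crude search needs a number of points of order $\varepsilon^{-r}$ to handle every $\xi$.

## 9. Search for an unknown maximum

Now suppose that no level is given. Let $\varepsilon=2^{-k}$ with an integer $k\ge2$, and consider functions with $\max f-\min f\le1$. For $f\in\mathrm{Lip}(L)$, let $T_\varepsilon(f,L)$ denote $T(\frac12)$ for $u=f^*-f+\varepsilon$. By Section 8, for fixed $n$ this is the order of the size of the best conclusive net at the level $f^*$. A method *succeeds* once it evaluates a point with $f\ge f^*-\varepsilon$.

**Theorem 9.** (a) *There is a deterministic method, given only $k$, that succeeds within $C(n)\,k\,T_\varepsilon(f,L)$ evaluations for every $L$ and every $f\in\mathrm{Lip}(L)$ of oscillation at most 1.*

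(b) *Let $n\ge2$, and let $b\ge k$ be an integer. There is a finite family of such pairs $(f,L)$, each with $T_\varepsilon(f,L)\le Cb$ for an absolute constant $C$, with the following property. Every randomized method that is given only $k$ and $b$, and makes fewer than $(k-1)b/2$ evaluations, fails on some member with probability greater than $\frac12$.*

**Proof.** (a) Fix an $LP_\tau$-sequence and evaluate $f$ at one point. For $W=1,2,4,\dots$ make the following sweep. For $h=1,\frac12,\dots,2^{1-k}$ in turn, let $F$ be the best value found so far. Keeping $F$ fixed, run the search of Theorem 6 afresh, for $W$ evaluations, on

$$u_h=|F+h-f|+h .$$

Suppose that $f^*-F\le h$ at the start of a run; this holds for $h=1$. Then $u_h\ge f^*-f+\varepsilon$ everywhere, and $u_h\le2h$ at a maximum point. By Theorem 6 and (2), the run produces a $\frac14$-net for $u_h$ if $W\ge C_3(n)T_\varepsilon(f,L)$. This net contains a point with $f\ge f^*-h/2$.

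By induction, the first sweep with $W\ge C_3(n)T_\varepsilon(f,L)$ succeeds. Each sweep costs $kW$ evaluations, and (a) follows.

(b) Put $f_0(x)=-x_1/2$. For $1\le i<k$ and $1\le l\le b$, let $c$ be the centre of the box

$$Q_{il}=(2^{-i},2^{1-i})\times\Big(\frac{l-1}b,\frac lb\Big)\times I^{n-2},$$

and define

$$L=(4,\ 2^{2-i}b,\ 0,\dots,0),\qquad f_{il}(x)=\max\{f_0(x),\ 2^{-i}-\|x-c\|_L\}.$$

Then $f_{il}\in\mathrm{Lip}(L)$, its values lie in $[-\frac12,\frac12]$, and its maximum is $2^{-i}>\varepsilon$. Outside $Q_{il}$ we have

$$\|x-c\|_L\ge2^{1-i}+4\max\{x_1-2^{1-i},0\}.$$

Hence $f_{il}=f_0\le0$ there, and success requires an evaluation in $Q_{il}$.

Until it enters $Q_{il}$, a method behaves on $f_{il}$ as it does on $f_0$. The $(k-1)b$ boxes are disjoint. So a run of fewer than $(k-1)b/2$ evaluations on $f_0$ enters one of them with probability less than $\frac12$.

It remains to estimate $T_\varepsilon(f_{il},L)$. Here

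$$u(x)=\varepsilon+\min\{2^{-i}+x_1/2,\ \|x-c\|_L\}\in[\varepsilon,2).$$

Let $\delta$ be one of the $k+1$ powers of two in $[\varepsilon,1]$. The set $\{\delta\le u<2\delta\}$ is covered by the ball $\|x-c\|_L\le2\delta$ together with the strip $x_1\le4\delta$. The strip is needed only if $\delta\ge2^{-i}$. The ball splits into $O(1)$ parts of diameter at most $\delta/2$, and the strip into $O(1+2^{-i}b/\delta)$ such parts. Summing over $\delta$ gives $T_\varepsilon(f_{il},L)=O(k+b)=O(b)$. □

## References

[1] F. Bachoc, T. Cesari and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, *Adv. Neural Inform. Process. Systems* **34** (2021).

[2] P.L. Bartlett, V. Gabillon and M. Valko, A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, in: *Proc. Algorithmic Learning Theory* (2019); arXiv:1810.00997.

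[3] R. DeVore, G. Petrova and P. Wojtaszczyk, Approximation of functions of few variables in high dimensions, *Constr. Approx.* **33** (2011) 125–143.

[4] Yu.G. Evtushenko, Numerical methods for finding global extrema (case of a non-uniform mesh), *USSR Comput. Math. Math. Phys.* **11** (6) (1971) 38–54.

[5] P. Hansen, B. Jaumard and S.-H. Lu, On the number of iterations of Piyavskii's global optimization algorithm, *Math. Oper. Res.* **16** (1991) 334–350.

[6] D.R. Jones, C.D. Perttunen and B.E. Stuckman, Lipschitzian optimization without the Lipschitz constant, *J. Optim. Theory Appl.* **79** (1993) 157–181.

[7] H.J. Kushner, A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise, *J. Basic Engrg.* **86** (1964) 97–106.

[8] C. Malherbe and N. Vayatis, Global optimization of Lipschitz functions, in: *Proc. 34th Internat. Conf. on Machine Learning* (2017); arXiv:1703.02628.

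[9] R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness, *Adv. Neural Inform. Process. Systems* **24** (2011).

[10] H. Niederreiter and C. Xing, Low-discrepancy sequences and global function fields with many rational places, *Finite Fields Appl.* **2** (1996) 241–273.

[11] S.A. Piyavskii, An algorithm for finding the absolute extremum of a function, *USSR Comput. Math. Math. Phys.* **12** (4) (1972) 57–67.

[12] I.M. Sobol', On the search for extremal values of functions of several variables satisfying a general Lipschitz condition, *USSR Comput. Math. Math. Phys.* **28** (2) (1988) 112–118.

[13] I.M. Sobol' and S.G. Bakin, On the crude multidimensional search, *J. Comput. Appl. Math.* **56** (1994) 283–293.

[14] A.G. Sukharev, Optimal strategies of the search for an extremum, *USSR Comput. Math. Math. Phys.* **11** (4) (1971) 119–137.

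[15] R. Sunkara and A. Tripathy, Adaptive partitioning schemes for optimistic optimization, arXiv:2610.04039.

[16] R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986.
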